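# Can a Pricing Algorithm Learn the Distribution of Home Values from the Prices It Anchors? — Feedback Correction with Bayesian Participants

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing algorithms are retrained on sale prices that their own forecasts have anchored, while true values are never observed. This loop can make an algorithm overconfident and can enlarge pricing errors. We ask whether anchored prices alone suffice to correct it.

In our model, values and prices are bounded. Participants take the displayed forecast as their prior and update it on private signals, and the mean sale price is an unknown increasing affine function of their mean valuation. The law of the signals is unknown, subject only to positivity, continuity and a moment bound on likelihood ratios.

We show that the area under the response of prices to a tilted forecast reveals the expected log-likelihood of the unseen signals. As a consequence, in a stationary market, a single algorithm converges to the true value distribution whenever the signals themselves identify it. This algorithm never hides a forecast, and its perturbations vanish over time.

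We then allow home features and a class of $N$ Lipschitz density models, bounded away from zero, that contains the truth and satisfies a well-posedness condition. With rare but large perturbations, cumulative excess valuation error over $T$ sales is $O(\sqrt{T\log N}\,\log^3T)$. No algorithm can improve on this by more than the factor $\log^3T$. Training only on sales whose forecast was hidden can incur error linear in $T$.

## 1. Introduction

A platform such as Zillow displays a machine learning (ML) estimate of a home's value, along with a range that expresses its confidence. Buyers and sellers combine this forecast with what they know privately. The resulting sale price is the only label the platform receives.

Malik and Manzoor (2023) describe what goes wrong when that label is treated as the truth. Prices settle near the forecast, so the platform reports a narrower range. A narrower range attracts more reliance, and prices settle nearer still. In their model, complete reliance with a reported error of zero is always an equilibrium, and sometimes the only one. They discuss hiding some forecasts and adding random errors as remedies, and conclude that clean training data must be traded against visibility.

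This leaves a basic question open. Are the errors caused by one way of retraining, or does anchoring destroy information that every algorithm would need? The obstacle is that the platform cannot interpret a price. A sale close to the forecast may mean that the forecast was accurate, that participants knew little, or that they deferred to it.

We study this question without a parametric model of what participants know. Our model has two components. In the first, participants treat the displayed distribution as a prior and update it on private signals. In the second, a platform chooses what to display and sees one noisy price per home. It does not see values, signals, the law of the signals, or how much it is trusted. Throughout, values and prices are bounded, signals satisfy a regularity condition, and mean prices are affine in mean valuations.

We have three findings.

**First, anchored prices identify the value distribution whenever the private signals do.** Tilt a forecast toward high values and record the mean price along the way. The area between this curve and its ceiling measures how well the original forecast explains the unseen signals. In a stationary market, this gives one algorithm that learns the value distribution whenever an observer with access to the signals and their law could learn it. The algorithm displays a forecast on every home, and its departures from its best estimate tend to zero. In the limit, valuations based on the forecast have the least possible mean squared error, so the algorithm does not amplify their error.

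**Second, correction scales to large model classes.** One price, observed after a suitable random forecast, gives a nearly unbiased estimate of the update the platform would make if it saw participants' posteriors. Suppose the truth lies in a class of $N$ Lipschitz density models that are bounded below and satisfy a well-posedness condition. Then cumulative excess error over $T$ sales is $O(\sqrt{T\log N}\log^3T)$. This algorithm uses large perturbations, on a vanishing fraction of homes.

**Third, this rate is optimal up to the factor $\log^3T$, and hiding forecasts is no substitute.** The lower bound holds with noiseless prices, a known signal law and a known mean value, so the only thing to be learned is how confident to be. In the same market, unlimited data from homes with hidden forecasts says nothing about the right level of confidence.

## 2. Related Literature

One stream of work studies predictions that move their own targets. Perdomo et al. (2020) analyze the stable points of retraining. Oesterheld et al. (2023) and Boeken et al. (2025) study scoring rules under such feedback. The target in these papers is the observed outcome, whereas ours is a latent value that the outcome only reflects. Sühr et al. (2024) make the same distinction for human–ML collaboration. They argue that a firm without ground truth cannot tell a good stable point from a bad one.

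The closest positive results concern identification. Mendler-Dünner et al. (2022) show that randomizing predictions can identify their causal effect on outcomes. Here that effect is the mean price as a function of the forecast, which is our starting point. Hardt (2026) recovers a model-independent component of the outcome when the response to the prediction is affine, possibly after a known link. In our setting the response to the forecast is nonlinear and of unknown form, and we recover a whole latent distribution. Kong et al. (2026) improve calibration without labels by using a calibrated reference predictor, which we do not have.

A second stream learns a prior from indirect evidence. Empirical Bayes methods use observed signals with a known likelihood (Robbins 1956, Kiefer and Wolfowitz 1956) or complete posterior vectors (Saerens et al. 2002). Prelec et al. (2017) and Libgober (2021) use reported beliefs about other people. Lu (2016) identifies private information from choices across menus. We observe one noisy number per home and vary only the displayed prior.

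Several of our tools are borrowed.

- Lemma 1 combines path sampling (Gelman and Meng 1998) with the marginal likelihood identity used by Chib (1995). Our contribution is to notice that a market evaluates the integrand.
- Lemma 2 uses Richardson extrapolation weights.
- Lemma 3 uses the covariance formula for prior sensitivity (Gustafson 1996) and randomized derivative estimates in the spirit of Polyak and Tsybakov (1990) and Flaxman et al. (2005).
- Our weight update is a noisy form of predictive recursion (Newton 2002) and Soft-Bayes (Orseau et al. 2017). We analyze it as in Cesa-Bianchi et al. (2007).
- The lower bound adapts the uninformative-price argument of Broder and Rusmevichientong (2012).

## 3. Model

Values lie in a compact set $V\subseteq[0,1]$ that contains $0$ and $1$. For a distribution $F$ on $V$ we write $F[h]=\int h\,dF$. The point mass at $v$ is $\delta_v$.

### 3.1 First Component: Market Participants

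**Values and signals.** Homes $t=1,2,\dots$ are sold in sequence. Their public features $X_t$ form an arbitrary fixed sequence. Home $t$ has a value $v_t$ drawn from an unknown distribution $P_t$. A participant sees a private signal $s_t$ with unknown density $k_t(s\mid v_t)$. The pair $(v_t,s_t)$ is independent of the past and of the platform's randomization. We drop $t$ when discussing one home.

The signal may have any dimension and may include the participant's type, so participants can differ in expertise. Write $L(v)=k(s\mid v)$ for the random likelihood function.

**Assumption 1.** The density $k(s\mid v)$ is positive, and it is continuous in $v$. There is a finite $M$, common to all homes, such that
$$
\int k(s\mid v'')\,\frac{k(s\mid v')}{k(s\mid v)}\,ds\le M\qquad\text{for all }v,v',v''\in V. \tag{1}
$$

Necessarily $M\ge1$. A signal equal to the value plus normal noise of variance $\sigma_e^2$ satisfies (1) with $M=e^{1/\sigma_e^2}$. The platform need not know $M$.

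**Valuations.** The platform displays a distribution $F$ on $V$, which we call the forecast. A participant who uses it forms the posterior and the valuation
$$
q_F[h]=\frac{F[hL]}{F[L]},\qquad m(F,L)=q_F[v]. \tag{2}
$$
The average posterior across signals is $Q_F=\mathbb E\,q_F$.

Jensen's inequality gives $1/F[L]\le F[1/L]$. Hence (1) implies, for all distributions $F,G$ and all bounded $h\ge0$,
$$
\mathbb E\,\frac{G[L]}{F[L]}\le M,\qquad Q_F[h]\le M\,F[h]. \tag{3}
$$

**Sale prices.** We restrict only the range and the mean of the price $p_t$.

**Assumption 2.** Prices satisfy $|p_t|\le2$. Given everything the platform has seen or drawn up to displaying $F_t$, the mean of $p_t$ is $R_t(F_t)$, where
$$
R_t(F)=b_t+\lambda\,\mathbb E\,m(F,L_t). \tag{4}
$$
The constants $b_t$ and $\lambda\in(0,1]$ are unknown.

The bound 2 is a normalization. The parameter $\lambda$ measures trust or adoption, and $b_t$ absorbs markups and the valuations of those who ignore the platform. Bargaining noise may depend on the forecast.

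Apart from the restriction to bounded values and prices, this is the distribution-free form of the reliance rule in Malik and Manzoor (2023). With a normal forecast of variance $\hat\sigma_z^2$ and a normal signal, (2) and (4) put weight $\lambda\sigma_e^2/(\sigma_e^2+\hat\sigma_z^2)$ on the displayed estimate.

### 3.2 Second Component: The Pricing Algorithm

An algorithm chooses $F_t$, possibly at random, from the features and from past forecasts and prices.

**Pricing errors.** The valuation $m(P,L)=\mathbb E[v\mid s]$ has the least mean squared error among all functions of the signal. In particular, it is at least as accurate as the participant's valuation without the platform. The excess error of a forecast is
$$
\mathcal E(F)=\mathbb E(m(F,L)-v)^2-\mathbb E(m(P,L)-v)^2=\mathbb E\big(m(F,L)-m(P,L)\big)^2 .
$$
The regret of an algorithm is $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\mathcal E_t(F_t)$. When the price is the valuation plus independent, centered noise of fixed variance, $\mathcal E$ is also the excess error of sale prices.

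**What the signals reveal.** Let
$$
D(F)=\mathbb E\log\frac{P[L]}{F[L]} .
$$
This is the Kullback–Leibler divergence between the true law of the signal and the law implied by $F$. It is nonnegative, and it is finite by (3). We say that **the signals identify $P$** if $D(F)=0$ only for $F=P$. Normal signals identify every $P$.

## 4. Results

Table 1 summarizes the results. Assumptions 1 and 2 hold throughout, and all proofs are in the Appendix.

**Table 1. Summary of results**

| Result | Content |
|---|---|
| Lemma 1 | Mean prices determine $D(F)$ up to an additive constant |
| Lemma 2 | Arbitrarily small perturbations determine all mean prices |
| Proposition 1 | In a stationary market, one algorithm learns every identified $P$ |
| Lemma 3 | One price estimates the gap between forecast and average posterior |
| Proposition 2 | Regret is $O(\sqrt{T\log N}\log^3T)$ for well-posed classes containing the truth |
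| Lemma 4 | In a three-value market, information about confidence costs accuracy |
| Proposition 3 | Training only on hidden-forecast sales can give linear regret |
| Proposition 4 | Worst-case regret is $\Omega(\sqrt{T\log N})$ for every algorithm |

### 4.1 Scoring a Forecast without Ground Truth

For $\theta\ge0$, let $F^\theta$ be the distribution proportional to $e^{\theta v}F(dv)$. For a truncated normal forecast, this tilt slides the location parameter upward and leaves the scale parameter unchanged.

**Lemma 1.** *We have $\lambda=R(\delta_1)-R(\delta_0)$.*

*(a) If $F\{1\}>0$, then*
$$
S(F):=\lambda\log F\{1\}+\int_0^\infty\big[R(\delta_1)-R(F^\theta)\big]\,d\theta=\lambda\big[D(\delta_1)-D(F)\big]. \tag{5}
$$

*(b) If $1$ is in the support of $G$ and $f=dF/dG$ is positive and continuous on $V$, then*
$$
\lim_{\Theta\to\infty}\int_0^\Theta\big[R(F^\theta)-R(G^\theta)\big]\,d\theta=\lambda\big[\log f(1)+D(F)-D(G)\big].
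$$

The score $S$ involves only forecasts and mean prices. Yet it ranks forecasts exactly as the expected log-likelihood of the private signals does. The reason is that a posterior mean is the derivative of the log marginal likelihood along the tilt. At the end of the tilt, every forecast in part (a) has become the same point mass, which fixes the constant of integration.

**Example.** Let $V=\{0,1\}$ and $P\{1\}=0.8$. Let the signal equal the value with probability $3/4$, and let $p=m(F,L)$. Table 2 compares three forecasts.

**Table 2. A back-test and the score $S$**

| Displayed $F\{1\}$ | Back-test error $\mathbb E(p-F[v])^2$ | True error $\mathbb E(p-v)^2$ | Score $S(F)$ |
|---|---|---|---|
| 0.50 (flat) | 0.0625 | 0.188 | −0.021 |
| 0.80 (true) | 0.0281 | 0.132 | 0.025 |
| 0.99 (overconfident) | 0.0002 | 0.191 | 0.003 |

The back-test prefers the overconfident forecast, whose prices are less accurate than those under a flat prior. The score prefers the truth.

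Formula (5) appears to require extreme forecasts. The next lemma shows that their effect can be inferred from mild ones.

**Lemma 2.** *Let $F,G$ be forecasts, $\rho>0$ and $n\ge1$. For $i=1,\dots,n$ put*
$$
\rho_i=\frac{\rho i}{n},\qquad a_i=\frac{(-1)^{n-i}\,i^n}{i!\,(n-i)!}.
$$
*Then*
$$
\Big|R(G)-\sum_{i=1}^n a_i\,R\Big(\frac{F+\rho_iG}{1+\rho_i}\Big)\Big|\le\frac{2M}{\rho n}.
$$

Every forecast in the sum is within total variation distance $\rho$ of $F$. The coefficients do not depend on the market.

### 4.2 Correcting the Feedback Loop

Call a market *stationary* if $(P_t,k_t,b_t)=(P,k,b)$ for all $t$. One cluster of comparable homes is the leading case.

**Proposition 1.** *Fix $\bar\rho>0$. There is an algorithm, depending only on $V$ and $\bar\rho$, that keeps an estimate of $P$ and displays a forecast $F_t$ on every home. The total variation distance between $F_t$ and the current estimate is at most $\bar\rho$ and tends to zero. In every stationary market:*

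*(a) $D(F_t)\to0$ almost surely.*

*(b) If the signals identify $P$, then almost surely $F_t\to P$ weakly and $\mathcal E(F_t)\to0$. Also $\mathrm{Reg}_T/T\to0$.*

*Conversely, suppose the signals do not identify $P$ and $p_t=m(F_t,L_t)$. Then there is a $P'\ne P$ such that no algorithm converges to the truth under both $P$ and $P'$, even if it knows $k$ and observes every signal.*

In case (b), both the displayed mean and the displayed variance converge to their true values, so overconfidence disappears. The algorithm never observes a value, never estimates $k$, and never withholds a forecast.

### 4.3 Learning with Home Features

Proposition 1 tests candidates one at a time and gives no rate. To train a large model class, each sale should inform all candidates at once.

If the platform saw participants' posteriors, it could move its forecast $F$ toward their average $Q_F$, as in the EM algorithm. We now estimate that direction from a single price.

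**The probe.** Fix an integer $n\ge1$ and let $\varepsilon=2^{-n}$. Define
$$
\Theta(c)=\frac{2\log(1/\varepsilon)}{1-c},\qquad
\Omega=\{(c,\theta):0\le c\le1-\varepsilon,\ 0\le\theta\le\Theta(c)\}.
$$
This region has area $|\Omega|=2\log^2(1/\varepsilon)\le n^2$. Let $\varphi_j=(2j-1)\pi/(2n)$ for $j=1,\dots,2n$.

To probe at $F$, the platform tosses a fair coin, displays one forecast and observes the price $p$. It records a linear functional $Z$ of Lipschitz functions $h$ on $[0,1]$.

- *Heads.* Draw a fair sign $\xi$. Display $\delta_1$ if $\xi=1$ and $\delta_0$ otherwise. Set
$$Z(h)=4\,\xi\,p\,\big(h(1)-F[h]\big).$$
- *Tails.* Draw $(c,\theta)$ uniformly from $\Omega$. Independently draw $j$ with probability $1/(4n^2\sin^2(\varphi_j/2))$. Put $\xi=(-1)^{j+1}$, $u=\frac12\sin\varphi_j$ and $\bar F=(1-\varepsilon)F+\varepsilon\delta_1$. Display the distribution proportional to $(1+u\mathbf 1\{v\le c\})\,e^{\theta v}\bar F(dv)$. Set
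$$Z(h)=4n\,|\Omega|\,\xi\,p\,h'(c).$$

The derivative $h'(c)$ exists almost surely. The Appendix verifies that the probabilities for $j$ sum to one.

**Lemma 3.** *For every forecast $F$ and every Lipschitz $h$, we have $|Z(h)|\le8n^3\,\mathrm{Lip}(h)$ and*
$$
\big|\mathbb E Z(h)-\lambda\,(Q_F[h]-F[h])\big|\le5\lambda Mn2^{-n}\,\mathrm{Lip}(h).
$$

The bias is exponentially small in $n$, while the range grows only polynomially. Neither bound depends on $F$ or on the number of possible values.

**The model class.** Fix a reference distribution $\mu$ on $V$, and write $\|h\|=\sup|h|+\mathrm{Lip}(h)$ for functions on $[0,1]$. The platform has a class $\mathcal H$ of $N\ge2$ models. A model $f$ assigns to each feature vector $X$ a function $f(\cdot\mid X)$ on $[0,1]$ that is a probability density with respect to $\mu$. We require
$$f(\cdot\mid X)\ge1/B,\qquad \|f(\cdot\mid X)\|\le B .$$
The dependence on $X$ is unrestricted. We write $f_t=f(\cdot\mid X_t)$ and identify densities with their distributions. The misspecification of the class is
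$$\Delta_T=\min_{f\in\mathcal H}\sum_{t\le T}D_t(f_t),$$
which is zero if the class contains the truth.

The class is **well-posed with constant $A\ge1$** if each $P_t$ has a $\mu$-density $f^\star_t$, defined on $[0,1]$, such that
$$
\|g-f_t^\star\|^2\le A\,D_t(g)\quad\text{for every mixture } g \text{ of }\{f_t:f\in\mathcal H\}. \tag{6}
$$

Suppose $k$ is common to all homes, and all these densities lie in one finite-dimensional space of Lipschitz functions on which $f\mapsto\int k(\cdot\mid v)f(v)\,\mu(dv)$ is injective. Then (6) follows from Pinsker's inequality and the equivalence of norms. This covers two cases of interest:

- a finite grid of values with linearly independent $k(\cdot\mid v)$, where $\mu$ is uniform and densities are interpolated linearly;
- normal signals on $V=[0,1]$, with $\mu$ uniform and any finite-dimensional space of Lipschitz densities.

**The algorithm.** Start with weights $w_{1,f}=1/N$. For home $t$, form $g_t=\sum_f w_{t,f}f_t$. With probability $1-\gamma$, display $g_t$ and keep the weights. With probability $\gamma$, probe at $g_t$ and set
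$$
w_{t+1,f}=w_{t,f}\big(1+\eta\,Z_t(f_t/g_t)\big). \tag{7}
$$

**Proposition 2.** *Let $T\ge2$, $n=\lceil\log_2T\rceil$ and $H=8n^3B^3$.*

*(a) Let $\gamma\in(0,1]$ satisfy $\gamma T\ge4\log N$, and take $\eta=(HB)^{-1}\sqrt{\log N/(\gamma T)}$. With no identification or well-posedness condition,*
$$
\mathbb E\sum_{t\le T}D_t(g_t)\le\Delta_T+\frac{16B^4n^3}{\lambda}\sqrt{\frac{T\log N}{\gamma}}+5MB^4n .
$$

*(b) Suppose the class is well-posed with constant $A$, and $\lambda\ge\lambda_0>0$. Take*
$$
\eta=\frac{\lambda_0}{4AH^2},\qquad\gamma=\min\Big\{1,\ \frac{ABH}{\lambda_0}\sqrt{\frac{8\log N}{T}}\Big\}.
$$
*Then, counting the errors caused by probes,*
$$
\mathrm{Reg}_T\le\frac{46AB^4n^3}{\lambda_0}\sqrt{T\log N}+10AB^6Mn+3AB^2\Delta_T .
$$

Part (a) says that the platform can carry out maximum likelihood estimation while seeing neither the data nor the likelihood. Part (b) turns this into a bound on valuation errors. Its tuning uses an upper bound on $A$ and a lower bound on $\lambda$.

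### 4.4 The Cost of Correction

Our lower bounds use one market.

**The three-value market.** Let $V=\{0,\frac12,1\}$ and $p=m(F,L)$, so trust is complete and prices have no noise. The signal is a pair $(y,z)$ with $y\in\{\frac12,\frac56\}$ and $|z|<\frac14$. Its density is
$$
k(y,z\mid v)=\tfrac32\,\omega(z)\,r_v(y,z),\qquad
(r_0,r_{1/2},r_1)=\Big(\frac{y-z}2,\ 1-y,\ \frac{y+z}2\Big),
$$
where $\omega(z)=96(\frac14-|z|)_+^2$ is a probability density. Each $r_v$ lies in $[\frac18,\frac{13}{24}]$, so Assumption 1 holds with $M=5$.

The true distribution is
$$
P^{(d)}=\big(\tfrac13+d,\ \tfrac13-2d,\ \tfrac13+d\big),\qquad 0\le d\le\tfrac1{12}.
$$
Its mean is always $\frac12$, and its variance is $\frac16+\frac d2$. Under $P^{(d)}$, let $\mathcal E^{(d)}(F)$ be the excess error of $F$, and let $\Lambda^{(d)}_F$ be the law of the price when $F$ is displayed.

**Lemma 4.** *There are absolute constants $c_1,C_1>0$ such that, for every forecast $F$ and every $d\in[0,\frac1{12}]$:*

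*(a) the law of the price under the flat forecast $P^{(0)}$ does not depend on $d$;*

*(b) $\mathcal E^{(0)}(F)+\mathcal E^{(d)}(F)\ge c_1d^2$;*

*(c) $\mathrm{KL}\big(\Lambda_F^{(0)}\,\|\,\Lambda_F^{(d)}\big)\le C_1d^2\,\mathcal E^{(0)}(F)$.*

A platform that always displays $P^{(0)}$ is overconfident when $d>0$. By part (a), no test on its sales can reveal this.

Suppose that participants fall back on a flat prior when the forecast is hidden. Hiding is then the same as displaying $P^{(0)}$.

**Proposition 3.** *In the three-value market, consider any algorithm whose forecasts depend on past prices only through sales on which the forecast was hidden. Under $P^{(0)}$ or under $P^{(1/12)}$, it has $\mathrm{Reg}_T\ge c_1T/288$.*

Removing the anchor does not turn prices into values. It leaves valuations formed under another prior, and their spread need not reveal the spread of values.

Part (c) of Lemma 4 limits every other strategy. When $d=0$, evidence about $d$ accumulates only in proportion to the error the platform causes.

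**Proposition 4.** *There are absolute constants $A_0,c_2>0$ with the following property. For every $N\ge2$ and $T\ge\log_2N$, there are a feature sequence and a class of at most $N$ models for the three-value market such that:*

- *$B=3$, and the class is well-posed with constant $A_0$ whichever of its models is true;*
- *every algorithm has $\mathrm{Reg}_T\ge c_2\sqrt{T\log N}$ under some model in the class.*

*This holds even if the algorithm knows $k$, $b$ and $\lambda$ and may hide forecasts.*

Propositions 2 and 4 determine the worst-case regret, as a function of $T$ and $N$, up to a factor $O(\log^3T)$.

For comparison, consider a platform that knows $k$, sees the signals and has a well-posed class containing the truth. It can update its weights by Bayes' rule. Then $\prod_tg_t[L_t]\ge N^{-1}\prod_tP_t[L_t]$, so $\mathbb E\sum_tD_t(g_t)\le\log N$. Inequality (11) in the Appendix bounds its regret by $AB^2\log N$. Having to learn through prices therefore raises regret from order $\log N$ to roughly $\sqrt{T\log N}$.

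## 5. Exogenous Factors

**Model capacity ($N$).** Under ordinary retraining, Malik and Manzoor (2023) find that a more accurate model can strengthen the feedback loop. Under Proposition 2, with $A$ and $B$ held fixed, capacity has its usual statistical effect. A larger class lowers $\Delta_T$ and costs a factor $\sqrt{\log N}$.

**Trust and adoption ($\lambda$).** Our bounds improve as trust grows, because prices then respond more to probes. Some response is essential to the method. If participants ignored the forecast, $R$ would be constant and mean prices would reveal only one number.

**Changing preferences.** Features may include the date. Consider all sequences that switch at most $K$ times among $N_0$ base models. There are at most $N_0^{K+1}T^K$ of them, and the constants $A$ and $B$ are those of the base class. The leading term in Proposition 2(b) is then of order $\sqrt{(K+1)T\log(N_0T)}\,\log^3T$. Drift that the switches do not capture enters through $\Delta_T$.

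## 6. Discussion

**What the platform displays.** Our algorithms display full distributions, which is more than a point and a range. Lemma 1(b) needs less. It compares any two truncated normal forecasts using only truncated normal displays, whatever the shape of the private signals.

**Participant rationality.** We assume that participants read their own signals correctly and take the forecast at face value. In case (b) of Proposition 1, the loss from doing so tends to zero. The assumption is stronger in Proposition 2, since participants might recognize a large probe and disregard it.

**Limits of the results.** We do not model which homes are put up for sale, sellers' payoffs, or the platform's incentive to correct. Proposition 1 has small perturbations but no rate, and Proposition 2 has a nearly optimal rate but large perturbations. We leave open the best rate under a cap on perturbation size, and whether the factor $\log^3T$ can be removed.

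## 7. Conclusion

When participants use a forecast as their prior, the response of prices to that forecast encodes the likelihood of their private information. Under our assumptions, a platform can use this response to learn a stationary value distribution whenever the private signals identify it, without hiding any forecast. For well-posed model classes that contain the truth, the cumulative cost of learning is $\sqrt{T\log N}$ up to logarithmic factors. In these markets, lasting amplification of valuation errors can be avoided by changing how the algorithm is trained.

## Appendix A. Proofs

### A.1 Proofs of Lemmas

**Lemma 1.** Since $m(\delta_v,L)=v$, we have $R(\delta_1)-R(\delta_0)=\lambda$.

(a) Fix a signal and let $\psi(\theta)=\log F[e^{\theta(v-1)}L]$. Then $\psi'(\theta)=m(F^\theta,L)-1\le0$. By bounded convergence, $\psi(\theta)\to\log(F\{1\}L(1))$ as $\theta\to\infty$. Hence
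$$
\int_0^\infty\big(1-m(F^\theta,L)\big)\,d\theta=\log\frac{F[L]}{L(1)}-\log F\{1\}. \tag{8}
$$
By (3), the first term on the right is integrable, and its mean is $D(\delta_1)-D(F)$. Take expectations using Tonelli's theorem and multiply by $\lambda$. This gives (5).

(b) Let
$$\psi(\theta)=\log\frac{F[e^{\theta v}L]}{G[e^{\theta v}L]}=\log q_{G^\theta}[f].$$
Then $\psi'(\theta)=m(F^\theta,L)-m(G^\theta,L)$ and $|\psi|\le\max|\log f|$. The integral up to $\Theta$ therefore equals $\lambda\,\mathbb E[\psi(\Theta)-\psi(0)]$.

Since $L$ is positive and continuous and $1$ is in the support of $G$, we have $q_{G^\theta}\to\delta_1$ weakly. Thus $\psi(\Theta)\to\log f(1)$. Also $\mathbb E\psi(0)=D(G)-D(F)$. Bounded convergence completes the proof. ∎

**Lemma 2.** Partial fractions give, for $r\ge0$,
$$
\prod_{i=1}^n\frac1{1+\rho_ir}=\sum_{i=1}^n\frac{a_i}{1+\rho_ir},
$$
because $\prod_{j\ne i}(1-\rho_j/\rho_i)^{-1}=\prod_{j\ne i}i/(i-j)=a_i$. Setting $r=0$ shows that $\sum_ia_i=1$.

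Now let $r=G[L]/F[L]$. By (2),
$$
m\Big(\frac{F+\rho_iG}{1+\rho_i},L\Big)=m(G,L)+\frac{m(F,L)-m(G,L)}{1+\rho_ir}.
$$
The $a_i$-weighted sum of these valuations therefore differs from $m(G,L)$ by at most
$$\prod_i\frac1{1+\rho_ir}\le\frac1{r\sum_i\rho_i}\le\frac2{\rho nr}.$$
By (3), $\mathbb E[1/r]\le M$. The claim follows from (4), since $\sum_ia_i=1$ and $\lambda\le1$. ∎

**Lemma 3.** The bound on $|Z(h)|$ follows from $|p|\le2$, $|\Omega|\le n^2$ and $|h(1)-F[h]|\le\mathrm{Lip}(h)$. We compute the mean in four steps.

*Step 1: a random derivative.* We use M. Riesz's interpolation formula (Zygmund 1959, Chapter X, §3). Every trigonometric polynomial $\tau$ of degree at most $n$ satisfies
$$
\tau'(0)=\sum_{j=1}^{2n}\frac{(-1)^{j+1}\,\tau(\varphi_j)}{4n\sin^2(\varphi_j/2)} .
$$
Taking $\tau(\varphi)=\sin n\varphi$ shows that the probabilities used for $j$ sum to one. Taking $\tau(\varphi)=\Psi(\frac12\sin\varphi)$ shows that
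$$2n\,\mathbb E_j[\xi\,\Psi(u)]=\Psi'(0)$$
for every polynomial $\Psi$ of degree at most $n$. In particular $\mathbb E_j\xi=0$.

For $a\in[0,1]$ and $|u|\le\frac12$, the function $u/(1+ua)$ differs from $\sum_{i=1}^nu^i(-a)^{i-1}$ by at most $2^{-n}=\varepsilon$. Hence
$$
\Big|2n\,\mathbb E_j\Big[\frac{\xi u}{1+ua}\Big]-1\Big|\le2n\varepsilon. \tag{9}
$$

*Step 2: integration along the tilt.* Fix a signal and a threshold $c\le1-\varepsilon$. Let $q^\theta$ be the posterior under $\bar F^\theta$, and let $a(\theta)=q^\theta([0,c])$. Then
$$a'(\theta)=\mathrm{Cov}_{q^\theta}\big(v,\mathbf 1\{v\le c\}\big)\le0 .$$
For the forecast $G_{c,\theta,u}$ displayed on tails, (2) gives
$$
m(G_{c,\theta,u},L)=q^\theta[v]+a'(\theta)\,\frac{u}{1+u\,a(\theta)} .
$$
Since $a$ is monotone with values in $[0,1]$, we have $\int|a'|\,d\theta\le1$. Using $\mathbb E_j\xi=0$ and (9), we obtain
$$
\Big|\int_0^{\Theta(c)}2n\,\mathbb E_j\big[\xi\,m(G_{c,\theta,u},L)\big]\,d\theta-\big(a(\Theta(c))-a(0)\big)\Big|\le2n\varepsilon .
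$$

*Step 3: the endpoints.* By (3) and $\bar F\{1\}\ge\varepsilon$,
$$
\mathbb E\,a(\Theta(c))\le M\,\bar F^{\Theta(c)}([0,c])\le M\,e^{-\Theta(c)(1-c)}/\varepsilon=M\varepsilon .
$$
At the other end, $q^0=(1-\zeta)q_F+\zeta\delta_1$ with $\zeta=\varepsilon L(1)/\bar F[L]$. By (3), $\mathbb E\zeta\le M\varepsilon$. Thus $|\mathbb E\,a(0)-Q_F([0,c])|\le M\varepsilon$.

*Step 4: the two sides of the coin.* The constant $b$ drops out because $\mathbb E_j\xi=0$. The contribution of tails to $\mathbb EZ(h)$ is therefore
$$
\lambda\int_0^{1-\varepsilon}h'(c)\;\mathbb E\int_0^{\Theta(c)}2n\,\mathbb E_j\big[\xi\,m(G_{c,\theta,u},L)\big]\,d\theta\,dc .
$$
Apply Steps 2 and 3, and account for the omitted interval $(1-\varepsilon,1]$. This contribution is within $\lambda(2n+2M+1)\varepsilon\,\mathrm{Lip}(h)$ of
$$
-\lambda\int_0^1h'(c)\,Q_F([0,c])\,dc=\lambda\big(Q_F[h]-h(1)\big).
$$

The contribution of heads is exactly $(R(\delta_1)-R(\delta_0))(h(1)-F[h])=\lambda(h(1)-F[h])$. Adding the two contributions and using $2n+2M+1\le5Mn$ proves the lemma. ∎

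**Lemma 4.** Under $P^{(d)}$, the signal has density $\omega(z)(\frac12\mp\frac{3d}4)$, with the upper sign for $y=\frac12$. Thus $z$ has density $\omega$ and is independent of $y$, for every $d$. Write $\tilde m_F=2m(F,L)-1$. Direct calculation gives
$$
\tilde m_{P^{(d)}}=z\,\frac{1+3d}{1\mp3d/2}. \tag{10}
$$

(a) By (10), the price under the forecast $P^{(0)}$ is $(1+z)/2$. Its law does not depend on $d$.

(b) By (10) and $d\le\frac1{12}$, we have $|\tilde m_{P^{(d)}}-\tilde m_{P^{(0)}}|\ge d|z|$. The signal density under $P^{(d)}$ is at least $\frac78$ of the density under $P^{(0)}$. Using $\alpha^2+\beta^2\ge\frac12(\alpha-\beta)^2$, we get
$$\mathcal E^{(0)}(F)+\mathcal E^{(d)}(F)\ge\tfrac78\cdot\tfrac12\cdot\tfrac14\,d^2\int z^2\omega(z)\,dz .$$

(c) Let $e=F-P^{(0)}$, a vector whose entries sum to zero. Below, $C$ denotes absolute constants that may change from line to line.

*Step 1: $|e|^2\le C\,\mathcal E^{(0)}(F)$.* We have
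$$
\tilde m_F-z=\frac{\sum_v(2v-1-z)\,e_v\,r_v}{\sum_vF\{v\}\,r_v},
$$
and the denominator lies in $(0,1]$. The numerator is linear in $e$.

Suppose the numerator vanishes for almost every signal. By continuity it vanishes for all signals. Setting $z=0$ gives $e_0=e_1$. The numerator then equals $3e_1z(1-y)$, so $e=0$. Its mean square is therefore a positive definite quadratic form in $e$, which proves the claim.

*Step 2: the price laws given $y$.* Let $\ell_{F,y}$ be the law of $\tilde m_F$ given $y$. It does not depend on $d$. Let $\mathsf h$ denote the $L^2$ distance between square roots of densities, taken with respect to a common dominating measure. We show that $\mathsf h(\ell_{F,y},\omega)\le C|e|$.

The map $z\mapsto\tilde m_F$ is a ratio of affine functions. It is jointly smooth in $(F,z)$ for $F$ near $P^{(0)}$ and $|z|\le\frac12$, and it is the identity at $F=P^{(0)}$.

For $|e|$ below an absolute constant, this map is therefore increasing and sends $[-\frac14,\frac14]$ into $[-\frac13,\frac13]$. Its inverse $\chi$ is defined on $[-\frac13,\frac13]$ and satisfies
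$$|\chi(x)-x|+|\chi'(x)-1|\le C|e|$$
there. The law $\ell_{F,y}$ has density $\omega(\chi)\chi'$. Since $\sqrt\omega$ is bounded and Lipschitz, $|\sqrt{\omega(\chi)\chi'}-\sqrt\omega|\le C|e|$ on that interval. This proves the claim for small $|e|$. For all other $e$ it follows from $\mathsf h\le\sqrt2$.

*Step 3: mixing over $y$.* Write $\ell_-$ and $\ell_+$ for the laws given $y=\frac12$ and $y=\frac56$. Up to an affine change of variable,
$$\Lambda_F^{(d)}=\big(\tfrac12-\tfrac{3d}4\big)\ell_-+\big(\tfrac12+\tfrac{3d}4\big)\ell_+\ \ge\ \tfrac7{16}(\ell_-+\ell_+).$$
Bounding the KL divergence by the $\chi^2$ divergence gives
$$
\mathrm{KL}\big(\Lambda^{(0)}_F\|\Lambda^{(d)}_F\big)\le\frac97d^2\int\frac{(\ell_+-\ell_-)^2}{\ell_++\ell_-}\le\frac{18}7d^2\,\mathsf h(\ell_+,\ell_-)^2\le Cd^2|e|^2 .
$$
Step 1 completes the proof. ∎

### A.2 Proofs of Propositions

**Proposition 1.**

*Step 1: continuity.* If $F_i\to F$ weakly, then $F_i[L]\to F[L]>0$ and $m(F_i,L)\to m(F,L)$ for every signal. So $\mathcal E$ is weakly continuous by bounded convergence.

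By (3), $\mathbb E\exp|\log(P[L]/F[L])|\le2M$ for all $F$. These logarithms are therefore uniformly integrable, and $D$ is weakly continuous. The space of distributions on $V$ is compact in the Prokhorov metric, so $D$ is uniformly continuous.

*Step 2: a finite formula for the score.* Fix $G$ with $G\{1\}>0$ and fix $\epsilon>0$. The integrand $R(\delta_1)-R(G^\theta)$ in (5) lies in $[0,1]$. It is nonincreasing, because the derivative of $m(G^\theta,L)$ in $\theta$ is a variance. By (3), it is at most $M\,G^\theta[1-v]$.

Equation (8) with $L\equiv1$ gives $\int_0^\infty G^\theta[1-v]\,d\theta=-\log G\{1\}<\infty$. We can thus truncate the integral in (5) at a point that depends only on $G$ and $\epsilon$, with error at most $M\epsilon$. A Riemann sum of mesh at most $\epsilon$ adds error at most $\epsilon$. After substituting $\lambda=R(\delta_1)-R(\delta_0)$, we have a finite linear combination of values of $R$ that is within $2M\epsilon$ of $S(G)$.

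Now fix any forecast $\hat F$ and any $\rho>0$. Replace each of these values by the expression in Lemma 2 with $F=\hat F$. Choose $n$ large enough that the total added error is at most $M\epsilon$.

The result is a finite linear combination of mean prices, at forecasts within total variation distance $\rho$ of $\hat F$, that is within $3M\epsilon$ of $S(G)$. Its coefficients and its number of terms depend only on $G$, $\epsilon$ and $\rho$. The forecasts depend only on these and on $\hat F$.

*Step 3: the algorithm.* Fix a weakly dense sequence $G_1,G_2,\dots$ of distributions on $V$ with $G_i\{1\}>0$. Start with $\hat F_1=G_1$.

In stage $j$, apply Step 2 to each of $G_1,\dots,G_j$, with $\hat F=\hat F_j$, $\epsilon=1/j$ and $\rho=\bar\rho/j$. Display each required forecast repeatedly, and replace mean prices by sample averages.

The differences $p_t-R(F_t)$ are martingale differences bounded by 4. By the Azuma–Hoeffding inequality, a deterministic number of repetitions, independent of the market, makes the sampling error of all $j$ estimated scores at most $1/j$ with probability at least $1-2^{-j}$. Let $\hat F_{j+1}$ be a candidate with the highest estimated score.

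*Step 4: convergence.* By the Borel–Cantelli lemma, almost surely, in all late stages every estimated score is within $4M/j$ of the true score. By (5),
$$
D(\hat F_{j+1})\le\min_{i\le j}D(G_i)+\frac{8M}{\lambda j}.
$$
The right side tends to $D(P)=0$ by density and Step 1.

Forecasts displayed in stage $j$ are within $\bar\rho/j$ of $\hat F_j$ in total variation, and hence in the Prokhorov metric. Uniform continuity of $D$ gives (a).

Every weak limit point of $(F_t)$ is then a zero of $D$. If the signals identify $P$, compactness gives $F_t\to P$, and Step 1 gives $\mathcal E(F_t)\to0$. Since $0\le\mathcal E\le1$, bounded convergence gives $\mathrm{Reg}_T/T\to0$. This proves (b).

*Converse.* Take $P'\ne P$ with $D(P')=0$. The signals have the same law under $P$ and $P'$, and prices are functions of signals and forecasts. The sequence of forecasts thus has the same law under both. It cannot converge to two different limits. ∎

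**Proposition 2.** Every mixture $g$ of the models satisfies $g\ge1/B$ and $\mathrm{Lip}(1/g)\le B^3$. Since $B\ge1$, it follows that $\mathrm{Lip}(\phi/g)\le B^3\|\phi\|$ for every Lipschitz $\phi$.

Write $Y_{t,f}=Z_t(f_t/g_t)$. Since $Z_t$ is linear and vanishes on constants, Lemma 3 gives
$$
|Y_{t,f}|\le H\min\{B,\ \|f_t-g_t\|\},\qquad\sum_fw_{t,f}Y_{t,f}=Z_t(1)=0 .
$$
Both choices of $\eta$ satisfy $\eta HB\le\frac12$. So the update (7) keeps the weights positive, with sum one.

Fix a model $f$ that attains $\Delta_T$. Condition on the past and on a probe at home $t$. We have
$$
Q_{g_t}[f_t/g_t]-g_t[f_t/g_t]=\mathbb E\frac{f_t[L_t]}{g_t[L_t]}-1\ge D_t(g_t)-D_t(f_t),
$$
using $x-1\ge\log x$. By Lemma 3, the conditional mean of $Y_{t,f}$ is at least $\lambda\big(D_t(g_t)-D_t(f_t)-\beta\big)$, where $\beta=5MB^4n2^{-n}$. Note that $\beta T\le5MB^4n$.

Let $I_t$ indicate a probe at home $t$. Since $w_{T+1,f}\le1$, and $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$,
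$$\log N\ge\sum_tI_t\big(\eta Y_{t,f}-\eta^2Y_{t,f}^2\big).$$
Put $\Sigma=\mathbb E\sum_{t\le T}D_t(g_t)$. Taking expectations gives
$$
\frac{\log N}{\gamma\eta}\ \ge\ \lambda(\Sigma-\Delta_T-\beta T)-\eta H^2\,\mathbb E\sum_t\min\{B^2,\|f_t-g_t\|^2\}.
$$

(a) Bound each minimum by $B^2$ and substitute $\eta$. This gives
$$\Sigma\le\Delta_T+\beta T+\frac{2HB}{\lambda}\sqrt{\frac{T\log N}{\gamma}},$$
which is the claim.

(b) By (6), $\|f_t-g_t\|^2\le2A\big(D_t(f_t)+D_t(g_t)\big)$. Since $2A\eta H^2=\lambda_0/2\le\lambda/2$, we obtain
$$
\Sigma\le3\Delta_T+2\beta T+\frac{8AH^2\log N}{\gamma\lambda_0^2}.
$$

Next, for any mixture $g$, write $m^\star=m(P_t,L)$. Then
$$
|m(g,L)-m^\star|=\frac{\big|\mu[(v-m^\star)(g-f_t^\star)L]\big|}{\mu[gL]}\le B\,\|g-f_t^\star\| .
$$
Together with (6), this gives
$$
\mathcal E_t(g)\le AB^2D_t(g). \tag{11}
$$

A probe has excess error at most 1, so $\mathrm{Reg}_T\le\gamma T+AB^2\Sigma$. If $\gamma<1$, substituting its value gives
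$$\mathrm{Reg}_T\le2\gamma T+2AB^2\beta T+3AB^2\Delta_T .$$
This implies the stated bound, since $16\sqrt8<46$. If $\gamma=1$, the first term of the stated bound is at least $T$, and $\mathrm{Reg}_T\le T$. ∎

**Proposition 3.** By Lemma 4(a), the prices that the algorithm uses have the same law under $d=0$ and $d=\frac1{12}$. By induction on $t$, so does its sequence of forecasts. By Lemma 4(b), its two regrets sum to at least $c_1T/144$. ∎

**Proposition 4.** Let $J=\lfloor\log_2N\rfloor$, $\tau=\lfloor T/J\rfloor\ge T/(2J)$ and $d=\tau^{-1/4}/12$. The features divide the homes into $J$ clusters of $\tau$ homes each, plus a remainder. For each $\sigma\in\{0,1\}^J$, include the model that assigns $P^{(\sigma_jd)}$ to cluster $j$ and $P^{(0)}$ to the remainder.

Let $\mu$ be uniform on $V$, and interpolate densities linearly. They lie in $[\frac12,\frac54]$ and have Lipschitz constant at most $\frac32$, so $B=3$ is valid. The three functions $r_v$ are linearly independent. By Pinsker's inequality and the equivalence of norms on $\mathbb R^3$, condition (6) holds with an absolute constant $A_0$.

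Fix an algorithm and a cluster $j$. Let $\sigma,\sigma'$ differ only in that $\sigma_j=0$ and $\sigma'_j=1$. Let $\mathbb P_\sigma$ and $\mathbb P_{\sigma'}$ be the resulting laws of the history of forecasts and prices. Put
$$U=\sum_t\mathcal E^{(0)}(F_t),\qquad U'=\sum_t\mathcal E^{(d)}(F_t),$$
with both sums over cluster $j$. Lemma 4(b) gives $U+U'\ge c_1d^2\tau$ on every history. The chain rule for KL divergence and Lemma 4(c) give
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le C_1d^2\,\mathbb E_\sigma U .$$

There are two cases.

- If the right side exceeds $\frac12$, then $\mathbb E_\sigma U\ge72\sqrt\tau/C_1$.
- Otherwise, Pinsker's inequality shows that the measure $\min(\mathbb P_\sigma,\mathbb P_{\sigma'})$ has mass at least $\frac12$. Then $\mathbb E_\sigma U+\mathbb E_{\sigma'}U'\ge c_1d^2\tau/2=c_1\sqrt\tau/288$.

In both cases, the regrets on cluster $j$ under $\sigma$ and $\sigma'$ sum to at least $c\sqrt\tau$, for an absolute $c>0$. Average over $\sigma$ and sum over $j$. The average regret is at least $cJ\sqrt\tau/2$, which is at least $c_2\sqrt{T\log N}$ for an absolute $c_2>0$. Some model in the class attains at least this average. ∎
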